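# Learning IV-Optimal and IV-Improved Dynamic Treatment Regimes at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Zhang (2021) use a time-varying instrumental variable (IV) to learn IV-optimal and IV-improved dynamic treatment regimes. Their regret bound assumes bounded concentration coefficients, which grow exponentially with the number of stages $K$, and they ask whether this assumption can be relaxed. We remove it for the Manski–Pepper bounds on which their algorithm is built. Suppose that each instrument level has conditional probability at least $\eta$, and each treatment has conditional probability at most $\gamma<1$. Put $\kappa=\log\gamma/\log(\gamma\eta)$. With stagewise errors $\varepsilon$, their own estimator has regret of order $\min\{\eta^{1-K}\varepsilon,\varepsilon^\kappa\}$, which vanishes uniformly in $K$. A second estimator replaces their contrast estimation oracle by a model for the active branch of each bound. For classes of VC dimension $v$, and with $L=\log(n/v)$, its regret is of order
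$$\min\Big\{\sqrt{(\gamma/\eta)^K\,vK\log(eK)/n},\ \big(vL\log L/n\big)^{\kappa}\Big\}.$$
For the worst-case criterion and for policy improvement, we prove that both rates are minimax optimal, including the logarithms. For the min-max criterion with a balanced instrument and $\gamma<4/5$, we obtain regret of order $\sqrt{v/n}$ uniformly in $K$.

**Keywords:** Dynamic treatment regime, Instrumental variable, Minimax regret, Offline reinforcement learning, Partial identification

## 1 Introduction

A dynamic treatment regime (DTR) chooses a treatment at each of $K$ stages from the history observed so far. When the data are confounded, an instrumental variable (IV) bounds the value of a regime but in general does not identify it. Chen and Zhang (2021) put such bounds into a Bellman recursion and obtained two estimands. The *IV-optimal* DTR maximizes a weighted average of the lower and upper bounds. The *IV-improved* DTR maximizes a worst-case gain over a baseline regime.

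Their main theorem bounds the regret of $Q$-learning followed by weighted classification. It assumes an oracle that estimates the contrast functions, and it assumes bounded concentration coefficients. The second assumption is costly: the coefficient at stage $k$ is at least $2^{k-1}$ as soon as constant rules are allowed. Chen and Zhang list its relaxation as an open problem, and they give no lower bound.

Our first goal is to remove this assumption. The Manski–Pepper bounds for a treatment impute a constant for every patient who did not take it. Errors at later stages therefore travel backward only through patients who did take it, so noncompliance acts as a discount factor. Moreover, errors are amplified only by the inverse probability of the instrument. These two facts give a regret bound for the estimator of Chen and Zhang that does not grow with $K$. We show that no method can make better use of the oracle.

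Our second goal is to remove the oracle. Each bound is a maximum or a minimum of two branches, and once the branches are chosen, the value of a regime is a weighted mean. We optimize an empirical version of this mean over regimes and branches jointly. The resulting rate is polynomially faster at long horizons, and it is again optimal. Its exact logarithmic factors come from a deviation inequality for stagewise VC classes (Lemma B.1).

The closest earlier work is that of Chen and Zhang, and we know of no sharper guarantee for their multi-stage estimands. For one stage, D'Adamo (2021) improved on Pu and Zhang (2021) by orthogonal estimation under margin conditions, and Ben-Michael (2025) treated general conditional linear programs. Han (2019) and Alvarez and Ferrando (2026) study bounds for multi-stage regimes at the population level. Liao et al. (2021) and Fu et al. (2022) use instruments in point-identified Markov models.

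Several of our tools come from work without confounding. Error propagation goes back to Munos (2003) and per-stage importance weighting to Precup et al. (2000). Sakaguchi (2021) maximizes a weighted mean over stagewise VC classes, and Kearns et al. (1999) truncate at an effective horizon. For policy evaluation, Hu and Wager (2021) found an exponent that trades overlap against mixing, and Mehrabi and Wager (2024) truncate heavy-tailed weights. Our exponent $\kappa$ is analogous, with noncompliance in the role of mixing.

Section 2 recalls the estimands and the existing guarantee. Section 3 rewrites the recursion in terms of weights, and Section 4 gives the second estimator. Section 5 states the main results and Section 6 discusses their scope. All proofs are in the appendices.

### 1.1 Example: A Sequential Encouragement Trial

Suppose that a fair coin decides at each stage whether a patient is encouraged to take the treatment. Suppose also that, given any encouragement and history, each treatment is taken with probability between $1/4$ and $3/4$. Then $\eta=1/2$, $\gamma=3/4$ and $\kappa\approx0.293$.

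The existing bound is uninformative once $K$ exceeds $\log_2 n$. With a well-specified policy class and oracle error $n^{-\alpha}$, $\alpha\le 1/2$, we show that the same estimator has regret $O(n^{-\alpha\kappa})$ for all $K$. When the active branches are modeled correctly and past encouragements are recorded, the second estimator attains $n^{-\kappa}$ up to logarithms. A truncated version attains $n^{-1/2}$ for the min-max criterion.

## 2 Estimating and Improving Regimes with Manski–Pepper Bounds

### 2.1 IV-Optimal and IV-Improved DTRs

We observe $n$ independent copies of $O=(X_k,Z_k,A_k,R_k)_{k=1}^K$. Here $X_k$ are covariates, $Z_k\in\{\pm1\}$ is the instrument, $A_k\in\{\pm1\}$ is the treatment and $R_k$ is the reward. The histories are $H_1=X_1$ and $H_{k+1}=(H_k,A_k,R_k,X_{k+1})$. No Markov property is assumed.

After shifting and rescaling, $R_k\in[0,b_k]$ with $B_k:=\sum_{t\ge k}b_t\le1$. Regret is thus measured relative to the range of the total reward. We write $\mathbb P_n$ for the sample mean. Function classes are taken to be countable, to avoid questions of measurability.

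Let $e_k(z\mid h)=\mathbb P(Z_k=z\mid H_k=h)$, and define four weights with conditional mean one:
$$
\omega^L_k(+1)=\omega^U_k(-1)=1,\qquad
\omega^L_k(-1)=\frac{\mathbb 1\{Z_k=-1\}}{e_k(-1\mid H_k)},\qquad
\omega^U_k(+1)=\frac{\mathbb 1\{Z_k=+1\}}{e_k(+1\mid H_k)}.
$$
For a function $Y$ of $H_{k+1}$, put
$$
\begin{aligned}
\mathsf L_k^a[Y]&=\max_{\zeta=\pm1}\mathbb E\big[\omega_k^L(\zeta)\mathbb 1\{A_k=a\}Y\mid H_k=h\big],\\
\mathsf U_k^a[Y;c]&=\min_{\xi=\pm1}\mathbb E\big[\omega_k^U(\xi)\big(\mathbb 1\{A_k=a\}Y+\mathbb 1\{A_k\ne a\}c\big)\mid H_k=h\big].
\end{aligned}
$$
These are the bounds of Manski and Pepper (2000) with outcome limits $0$ and $c$, as used in Section 4.4 and Appendix C.1 of Chen and Zhang (2021). For instance, with $\psi_z=\mathbb E[\mathbb 1\{A_k=a\}Y\mid H_k=h,Z_k=z]$, the first equals $e_k(-1\mid h)\psi_{-1}+e_k(+1\mid h)\max(\psi_{-1},\psi_{+1})$.

**Definition 2.1 (Value functions).** For a DTR $\pi=(\pi_k)$, set $V^\pi_{K+1}=0$ and $V_k^\pi(h)=Q_k^\pi(h,\pi_k(h))$, where $Q_k^\pi$ is defined as follows.

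1. In the *estimation problem*, with known weights $\lambda=\lambda_k(h,a)\in[0,1]$,
$$Q_k^\pi(h,a)=\lambda\,\mathsf L_k^a[R_k+V^\pi_{k+1}]+(1-\lambda)\,\mathsf U_k^a[R_k+V^\pi_{k+1};B_k].$$
2. In the *improvement problem*, with a known baseline action $a'=\pi^{\mathrm b}_k(h)$,
$$Q_k^\pi(h,a')=\mathsf L_k^{a'}[V^\pi_{k+1}],\qquad Q_k^\pi(h,-a')=\mathsf L_k^{-a'}[R_k+V^\pi_{k+1}]-\mathsf U_k^{a'}[R_k;b_k].$$

The choice $\lambda\equiv1$ is the worst-case criterion, and $\lambda\equiv1/2$ is the min-max criterion. In the improvement problem, Chen and Zhang leave the imputed lower limit unspecified. We take it to be zero. This gives the baseline relative value zero, and it is a valid limit for the IV-improved DTR, whose relative value is nonnegative.

In both problems $|Q_k^\pi|\le B_k\le1$ by induction. The recursion is monotone in $V^\pi_{k+1}$, so backward induction gives a DTR $\pi^\star$ that maximizes every $V_k^\pi(h)$. It is the IV-optimal or the IV-improved DTR, respectively. Write $Q^\star_k,V_k^\star$ for its functions, and put
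$$
\mathscr C_k(h)=Q_k^\star(h,+1)-Q_k^\star(h,-1),\qquad V(\pi)=\mathbb EV_1^\pi(H_1),\qquad \mathrm{Reg}(\pi)=V(\pi^\star)-V(\pi).
$$
The stage-$k$ risk of a rule is $\mathcal R_k(\pi_k)=\mathbb E\big[(-\pi_k(H_k)\mathscr C_k(H_k))_+\big]$.

### 2.2 The Classification Estimator and Its Existing Guarantee

Let $\Pi=\Pi_1\times\cdots\times\Pi_K$, where $\Pi_k$ has VC dimension at most $v_k$ and $1\le v_1\le v_2\le\cdots$. Put $\varepsilon_k^{\rm app}=\inf_{\Pi_k}\mathcal R_k$. Split the sample into a fixed number $m\ge2$ of equal folds, and fix $\delta\in(0,1)$.

**Assumption 1 (Contrast oracle).** For each fold $j$, functions $\widehat{\mathscr C}_k^{(j)}$ with values in $[-2,2]$ are computed from the other folds. With probability at least $1-\delta/2$, we have $\mathbb E_{H_k}|\widehat{\mathscr C}_k^{(j)}-\mathscr C_k|\le\varepsilon_k$ for all $j$ and $k$.

After clipping and a union bound, this follows from Assumption 2 of Chen and Zhang, with $\varepsilon_k$ of order $n^{-\alpha_k}$. Their estimator $\hat\pi_k\in\Pi_k$ minimizes, to within $\varepsilon_k^{\rm opt}$,
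$$\frac1n\sum_{i=1}^n\big(-\pi_k(H_{k,i})\,\widehat{\mathscr C}_k^{(j_i)}(H_{k,i})\big)_+,$$
where $j_i$ is the fold of observation $i$.

The concentration coefficient $\mathsf c_k$ bounds the density, relative to the observed law of $H_k$, of every law generated by a DTR in $\Pi$ and IV-compatible transitions. Their Theorem 6.1 states that, with probability at least $1-\delta$,
$$
\mathrm{Reg}(\hat\pi)\le\sum_{k=1}^K\mathsf c_k\Big\{\varepsilon_k^{\rm app}+\varepsilon_k^{\rm opt}+C\varepsilon_k+C(K-k+1)\sqrt{\tfrac{v_k+\log(K/\delta)}{n}}\Big\}.\tag{2.1}
$$
If every $\Pi_t$ contains both constant rules, each of the $2^{k-1}$ treatment sequences must have observed probability at least $1/\mathsf c_k$. Hence $\mathsf c_k\ge2^{k-1}$.

## 3 Propagating Errors with an Instrumental Variable

We replace the concentration coefficients by a one-step condition on the observed law.

**Assumption 2 (Instrument overlap and noncompliance).** There are $\eta\in(0,1/2]$ and $\gamma\in[1/2,1]$ such that, for all $k,h,z,a$,
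$$e_k(z\mid h)\ge\eta,\qquad \mathbb P(A_k=a\mid H_k=h,Z_k=z)\le\gamma.$$

For $\gamma=1$ the second condition is empty. For $\gamma<1$ we write $\kappa=\log\gamma/\log(\gamma\eta)$.

We call the indices $\zeta$ and $\xi$ *selectors*. For given $(a,\zeta,\xi)$, define a weight $w_k$ and a score $\rho_k$. In the estimation problem,
$$
w_k=\{\lambda\omega_k^L(\zeta)+(1-\lambda)\omega_k^U(\xi)\}\mathbb 1\{A_k=a\},\qquad
\rho_k=w_kR_k+(1-\lambda)\omega_k^U(\xi)\mathbb 1\{A_k\ne a\}B_k.
$$
In the improvement problem,
$$
w_k=\omega_k^L(\zeta)\mathbb 1\{A_k=a\},\qquad
\rho_k=\mathbb 1\{a\ne a'\}\big[w_kR_k-\omega_k^U(\xi)\big(\mathbb 1\{A_k=a'\}R_k+\mathbb 1\{A_k\ne a'\}b_k\big)\big].
$$
Let $\operatorname{opt}$ mean $\inf$ in the estimation problem and $\sup$ in the improvement problem. Definition 2.1 then reads
$$
Q_k^\pi(h,a)=\max_\zeta\operatorname*{opt}_\xi\ \mathbb E[\rho_k+w_kV_{k+1}^\pi\mid H_k=h].\tag{3.1}
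$$
The objective is *separable*: it is a function of $\zeta$ plus a function of $\xi$. With $\bar\rho_k=\omega_k^L(\zeta)+\omega_k^U(\xi)$, Assumption 2 gives
$$
0\le w_k\le\eta^{-1},\qquad\mathbb E[w_k\mid H_k]\le\gamma,\qquad|\rho_k|\le\bar\rho_k\le2\eta^{-1},\qquad\mathbb E[\bar\rho_k\mid H_k]=2.\tag{3.2}
$$

**Proposition 3.1 (From stagewise risks to regret).** Under Assumption 2, every DTR $\pi$ satisfies, in both problems,
$$\mathrm{Reg}(\pi)\le\sum_{k=1}^K\min\big\{2\gamma^{k-1},\ \eta^{1-k}\mathcal R_k(\pi_k)\big\}.$$
Suppose in addition that $Z_k$ is independent of the potential values of $(R_k,X_{k+1})$ given $H_k$. Then $\eta^{1-k}$ may be replaced by $\min(\eta^{1-k},\mathsf c_k)$ for $\pi\in\Pi$.

## 4 Estimating Regimes Without a Contrast Oracle

### 4.1 An Alternative Characterization of the Value

The next assumption is used only for the second estimator. It holds automatically if the history records past instruments.

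**Assumption 3 (Past instruments).** Given $H_k$, the variables $(Z_k,A_k,R_k,X_{k+1})$ are independent of $(Z_1,\dots,Z_{k-1})$.

Now let the selectors be sequences of rules $\zeta_k(H_k)$ and $\xi_k(H_k)$, and evaluate $w_k,\rho_k$ at $(\pi_k,\zeta_k,\xi_k)(H_k)$. Put
$$W_k=w_1\cdots w_k,\quad W_0=1,\qquad Y_k=W_{k-1}\rho_k,\qquad J(\pi,\zeta,\xi)=\sum_{k=1}^K\mathbb EY_k.$$
Selectors are *active* for $\pi$ if they attain the optimum in (3.1) at $a=\pi_k(h)$, for all $k$ and $h$. Fix a class $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_K$ of selector rules, where $\mathcal S_k$ has VC dimension at most $v_k$, and let
$$V_{\mathcal S}(\pi)=\sup_{\zeta\in\mathcal S}\operatorname*{opt}_{\xi\in\mathcal S}J(\pi,\zeta,\xi).$$

**Proposition 4.1 (The value as an optimized weighted mean).** Let Assumptions 2 and 3 hold. If $\mathcal S$ contains active selectors for $\pi$, then $V_{\mathcal S}(\pi)=V(\pi)$. For $\lambda\equiv1$ and for the improvement problem, $V_{\mathcal S}(\pi)\le V(\pi)$ for every $\mathcal S$.

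Accordingly, define the approximation error
$$
\mathcal E_{\rm app}=V(\pi^\star)-\sup_{\pi\in\Pi}V_{\mathcal S}(\pi)+\sup_{\pi\in\Pi}\big(V_{\mathcal S}(\pi)-V(\pi)\big)_+ .
$$
If $\mathcal S$ contains active selectors for all $\pi\in\Pi$, this equals $\inf_{\Pi}\mathrm{Reg}$, the regret of the best regime in the class.

An important case is the estimation problem with a randomized instrument and no defiers. There, $\mathbb E[\mathbb 1\{A_k=a\}Y\mid H_k,Z_k=z]$ is largest at $z=a$ for every nonnegative function $Y$ of $H_{k+1}$. Apply this to $R_k+V^\pi_{k+1}$ and to $B_k-R_k-V^\pi_{k+1}$. It follows that $\zeta=\xi=\pi$ is active, so $\mathcal S=\Pi$ suffices.

### 4.2 The Weighting Estimator

Let $\hat e_k$ satisfy $|e_k/\hat e_k-1|\le\varepsilon_e$ uniformly. It may be fitted on the same data, and $\varepsilon_e=0$ in a designed trial. Let $\hat Y_k$ be $Y_k$ computed with $\hat e$. Put
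$$
d_k=v_kk\log(ek)+\log(1/\delta),\qquad f_k=\sqrt{(\gamma/\eta)^k\,d_k/n}.
$$
The inequality $f_k\le\gamma^k$ is equivalent to $d_k\le n(\gamma\eta)^k$. Among $k\le K$ it therefore holds exactly for $k=1,\dots,T$, for some $T\ge0$. The estimator $\tilde\pi\in\Pi$ maximizes, to within $\varepsilon^{\rm opt}$,
$$
\sup_{\zeta\in\mathcal S}\operatorname*{opt}_{\xi\in\mathcal S}\hat J(\pi,\zeta,\xi),\qquad \hat J=\sum_{k=1}^T\mathbb P_n\hat Y_k.\tag{4.1}
$$
No outcome regression is fitted.

## 5 Theoretical Properties

The upper bounds below hold for the improvement problem and for the estimation problem with any weights $\lambda$.

**Theorem 5.1 (The classification estimator without concentration coefficients).** Let Assumptions 1 and 2 hold. Put $u_k=\{v_k+\log(2k/\delta)\}/n$ and
$$
r_k=\varepsilon_k^{\rm app}+\varepsilon_k^{\rm opt}+C\varepsilon_k+C\min\big\{\sqrt{u_k},\ \varepsilon_k^{\rm app}+\varepsilon_k^{\rm opt}+u_k\log(en)\big\},
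$$
where $C$ depends only on $m$. With probability at least $1-\delta$, we have $\mathcal R_k(\hat\pi_k)\le r_k$ for all $k$, and
$$\mathrm{Reg}(\hat\pi)\le\sum_{k=1}^K\min\big\{2\gamma^{k-1},\ \eta^{1-k}r_k\big\}.$$

For an independent instrument, the last part of Proposition 3.1 shows that these risk bounds also recover (2.1).

**Theorem 5.2 (The weighting estimator).** Let Assumptions 2 and 3 hold, and let $T\varepsilon_e\le1$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
$$
\mathrm{Reg}(\tilde\pi)\le\varepsilon^{\rm opt}+\mathcal E_{\rm app}+C\sum_{k=1}^K\min\{\gamma^k,f_k\}+C\varepsilon_e\sum_{k=1}^Tk\gamma^k.
$$

The optimization and approximation errors enter with coefficient one. For $\gamma<1$, the last term is $O(\varepsilon_e)$ uniformly in $K$.

The next theorem shows that neither bound can be improved. Its estimators may be randomized and may return regimes outside $\Pi$.

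**Theorem 5.3 (Lower bounds).** Fix $0<\eta\le1/2<\gamma<1$. There is $c=c(\gamma)>0$ such that the following hold for all $n$ and $K$. Each part refers to suitable reward ranges and a finite family of laws satisfying Assumptions 2 and 3. The instrument is randomized, has a known law, and obeys the exclusion restriction.

1. Let $\varepsilon_1,\dots,\varepsilon_K\ge0$ and $\lambda\equiv1$. There are a family, classes $\Pi_k$ with at most two rules, and fixed functions $\widehat{\mathscr C}_k$, such that Assumption 1 holds and $\varepsilon_k^{\rm app}=0$ throughout the family. Every estimator satisfies
$$\mathrm{Reg}\ge c\max_{k\le K}\min\{\gamma^{k-1},\ \eta^{1-k}\varepsilon_k\}$$
with probability at least $1/8$ under some law in the family. The same holds for the improvement problem, with the maximum taken over $k\le K-1$.

2. Let $v\ge5$, and consider either $\lambda\equiv1$ or the improvement problem. There are a family and classes $\Pi_k=\mathcal S_k$ of VC dimension at most $v$, with $\mathcal E_{\rm app}=0$ throughout the family. Every estimator satisfies
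$$\mathrm{Reg}\ge c\max_{k\le K}\min\Big\{\gamma^k,\ \sqrt{(\gamma/\eta)^k\,vk\log(ek)/n}\Big\}$$
with probability at least $1/8$ under some law in the family.

Part 1 holds for every sample size. Thus the oracle error cannot be removed by more data alone, even with two candidate rules per stage. Some extra structure, such as the selector model, is needed.

**Corollary 5.1 (Minimax regret at every horizon).** Fix $0<\eta\le1/2<\gamma<1$ and $\delta<1/8$, and let $v_k\equiv v$. The following bounds hold with probability at least $1-\delta$, with constants depending only on $\eta,\gamma,\delta,m$.

1. In Theorem 5.1, suppose that $\varepsilon_k^{\rm app}+\varepsilon_k^{\rm opt}+\varepsilon_k\le\varepsilon$ for all $k$, where $v\log^2(en)/n\le\varepsilon\le1$. Then
$$\mathrm{Reg}(\hat\pi)\lesssim\min\{\eta^{1-K}\varepsilon,\ \varepsilon^\kappa\}.$$
2. In Theorem 5.2, suppose that $\varepsilon^{\rm opt}=\mathcal E_{\rm app}=\varepsilon_e=0$ and that $L=\log(n/v)$ exceeds a constant. Then
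$$\mathrm{Reg}(\tilde\pi)\lesssim\min\Big\{\sqrt{(\gamma/\eta)^K\,vK\log(eK)/n},\ \big(vL\log L/n\big)^\kappa\Big\}.$$

For $\lambda\equiv1$ and for the improvement problem, both rates are minimax optimal up to such constants. Optimality in Part 2 is for $v\ge5$. For the improvement problem, optimality in Part 1 is for $K\ge2$.

Other criteria have lighter weights and admit faster rates.

**Proposition 5.1 (Faster rates under a moment condition).** Suppose that $\mathbb E[w_k^s\mid H_k]\le\chi$ for some $s>1$ and $\chi\in(0,1)$, and for all $k,a,\zeta,\xi$.

1. On the event of Theorem 5.1, $\mathrm{Reg}(\hat\pi)\le2\sum_k\chi^{(k-1)/s}r_k^{1-1/s}$.
2. In the setting of Theorem 5.2, let $s\le2$, $v_k\equiv v$ and $\varepsilon_e=0$. Put $\tau_k=2\eta^{-1}\chi^{(k-1)/s}$ and $\Lambda_k=\tau_k(n/d_k)^{1/s}$. Use $\hat J=\sum_{k\le K}\mathbb P_n[Y_k\mathbb 1\{|Y_k|\le\Lambda_k\}]$ in (4.1). Then, with probability at least $1-\delta$,
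$$\mathrm{Reg}(\tilde\pi)\le\varepsilon^{\rm opt}+\mathcal E_{\rm app}+C(\eta,\chi,s)\Big(\frac{v+\log(1/\delta)}{n}\Big)^{1-1/s}.$$

For $\lambda\equiv1/2$ and $e_k\equiv1/2$, the factor $(\omega_k^L+\omega_k^U)/2$ is either $1$ or uniform on $\{1/2,3/2\}$. Hence $\mathbb E[w_k^2\mid H_k]\le5\gamma/4$. When $\gamma<4/5$, Part 2 gives the rate $\sqrt{v/n}$ uniformly in $K$.

## 6 Discussion

Under Manski–Pepper bounds, concentration coefficients can be replaced by one-step overlap of the instrument. With noncompliance, both estimands can be learned at a polynomial rate that does not depend on the number of stages.

The results have three limits. First, we treat the Manski–Pepper recursion that Chen and Zhang implement, whereas their theorem is stated for abstract IV-constrained sets. Second, regret refers to their criteria and not to the unidentified true value. The discounting that helps estimation also means that these criteria give little weight to decisions at late stages. Third, (4.1) is a joint nonconvex problem, and we make no claim about its computational cost.

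Our lower bounds cover the worst-case criterion and policy improvement, and their instances contain defiers. We leave open the exact rates for intermediate $\lambda$ and under monotone compliance.

## References

Alvarez, A. and Ferrando, S. E. (2026). Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36:929–965.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

Chen, S. and Zhang, B. (2021). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. arXiv:2104.07822.

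Csikós, M., Mustafa, N. H., and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *J. Mach. Learn. Res.*, 20. Preprint: arXiv:1807.07924.

D'Adamo, R. (2021). Orthogonal policy learning under ambiguity. arXiv:2111.10904.

Fu, Z., Qi, Z., Wang, Z., Yang, Z., Xu, Y., and Kosorok, M. R. (2022). Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666.

Han, S. (2019). Optimal dynamic treatment regimes and partial welfare ordering. arXiv:1912.10014.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232.

Hu, Y. and Wager, S. (2021). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. arXiv:2110.12343.

Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NIPS 12*.

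Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Liao, L., Fu, Z., Yang, Z., Wang, Y., Kolar, M., and Wang, Z. (2021). Instrumental variable value iteration for causal offline reinforcement learning. arXiv:2102.09907.

Manski, C. F. and Pepper, J. V. (2000). Monotone instrumental variables: with an application to the returns to schooling. *Econometrica*, 68:997–1010.

Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

Munos, R. (2003). Error bounds for approximate policy iteration. *ICML*.

Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.

Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. *J. R. Stat. Soc. Ser. B*, 83:318–345.

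Sakaguchi, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

## Appendix A Proofs Concerning the Value Functions

### A.1 Proof of Proposition 3.1

Let $g_k=V_k^\star-V_k^\pi$ and $\ell_k=(-\pi_k\mathscr C_k)_+\in[0,2]$. For $a=\pi_k(h)$,
$$g_k(h)=\ell_k(h)+Q_k^\star(h,a)-Q_k^\pi(h,a).$$
In (3.1), take the $\zeta$ that is optimal for $Q_k^\star(h,a)$ and the $\xi$ that is optimal for $Q_k^\pi(h,a)$. In the improvement problem the term containing $\xi$ does not involve the continuation value, so this $\xi$ is optimal for both. In either problem, separability gives
$$Q_k^\star(h,a)\le\mathbb E[\rho_k+w_kV_{k+1}^\star\mid H_k=h],\qquad Q_k^\pi(h,a)\ge\mathbb E[\rho_k+w_kV_{k+1}^\pi\mid H_k=h].$$
Put $\bar w_k=\mathbb E[w_k\mid H_{k+1}]$ and $\bar W_k=\bar w_1\cdots\bar w_k$. Then $g_k\le\ell_k+\mathbb E[\bar w_kg_{k+1}\mid H_k]$. Since $\bar W_{k-1}$ is a nonnegative function of $H_k$, iteration yields
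$$\mathrm{Reg}(\pi)\le\sum_{k=1}^K\mathbb E[\bar W_{k-1}\ell_k(H_k)].\tag{A.1}$$
By (3.2), $\bar W_{k-1}\le\eta^{1-k}$ and $\mathbb E\bar W_{k-1}\le\gamma^{k-1}$. This proves the first claim.

The kernel $\bar w_k\,\mathbb P(dh_{k+1}\mid h)$ is a convex combination over $z$ of the kernels
$$\mathbb P\big(A_k=a,\ (R_k,X_{k+1})\in\cdot\mid H_k=h,Z_k=z\big).$$
Under independence, each of these is dominated by the potential outcome law for $a$. Hence $\bar W_{k-1}\,d\mathbb P$ is dominated by one of the laws that define $\mathsf c_k$, and so $\bar W_{k-1}\le\mathsf c_k$. ∎

### A.2 Proof of Proposition 4.1

For fixed $(\pi,\zeta,\xi)$, let $F_{K+1}=0$ and $F_k=\mathbb E[\rho_k+w_kF_{k+1}\mid H_k]$. The weight $W_{k-1}$ is a function of $(H_k,Z_1,\dots,Z_{k-1})$. Assumption 3 therefore gives
$$\mathbb E[W_{k-1}F_k]=\mathbb EY_k+\mathbb E[W_kF_{k+1}].$$
Summing over $k$ shows that $J=\mathbb EF_1$.

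Let $(\zeta^\pi,\xi^\pi)$ be active. In the estimation problem, backward induction using $w_k\ge0$ and separability gives
$$J(\pi,\zeta,\xi^\pi)\le V(\pi)\le J(\pi,\zeta^\pi,\xi)\qquad\text{for all }\zeta,\xi.$$
In the improvement problem, and when $\lambda\equiv1$, the same induction gives $J(\pi,\zeta,\xi)\le V(\pi)$ for all selectors, with equality for active ones. Both claims follow. ∎

## Appendix B Proofs Concerning the Estimators

### B.1 A Deviation Inequality for Stagewise VC Classes

Notation in this subsection is local.

**Lemma B.1 (Uniform deviations over stagewise VC classes).** Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T\subseteq\mathcal F_{T+1}=\sigma(O)$. Call $\alpha=(\alpha_1,\dots,\alpha_T)$ *adapted* if each $\alpha_t$ is an $\mathcal F_t$-measurable function of $O$ with values $\pm1$. Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_T$ consist of adapted sequences, where each $\mathcal A_t$ has VC dimension at most $v$ and $v\ge1$.

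Let $G_\alpha=g(O,\alpha(O))$ with $|g|\le1$. Suppose that $\mathbb E|G_\alpha|\le p$, where $p>0$, for every adapted $\alpha$, whether or not it lies in $\mathcal A$. Put $D=vT\log(eT)+\log(1/\delta)$. Then, for an absolute constant $C$ and with probability at least $1-\delta$,
$$\sup_{\alpha\in\mathcal A}|\mathbb P_nG_\alpha-\mathbb EG_\alpha|\le C\big(\sqrt{pD/n}+D/n\big).$$

The usual bounds for VC classes multiply the dimension by $\log(1/p)$, which is of order $T$ in our application. The lemma avoids this loss.

*Proof.* We use two facts about a class of VC dimension at most $v$, for $y\in(0,1]$. By Sauer's lemma, its number of traces on $N$ points is at most
$$\sum_{j\le v}\binom Nj\le y^{-v}(1+y)^N\le y^{-v}e^{yN}.\tag{B.1}$$
By Haussler (1995), under any measure of mass at most one, it contains a $y$-net for the disagreement distance with at most $e(v+1)(2e/y)^v$ elements.

*Step 1: an envelope.* For $a\in\{\pm1\}^T$, define
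$$M_{T+1}(a)=|g(O,a)|,\qquad M_t(a_{1:t-1})=\max_{a_t}\mathbb E[M_{t+1}(a_{1:t})\mid\mathcal F_t].$$
For adapted $\alpha$, the sequence $M_t^\alpha=M_t(\alpha_{1:t-1})$ is a supermartingale ending at $|G_\alpha|$. The maximizing choices form an adapted sequence for which it is a martingale. Hence $\mathbb EM_1\le p$, and $\mathbb EM_t^\alpha\le p$ for every adapted $\alpha$.

*Step 2: nets.* Fix $x\in(0,1]$ and put $y=x/T$. Given a prefix $\alpha'_{1:t-1}$, the measure $\mu_t=p^{-1}M_t^{\alpha'}d\mathbb P$ has mass at most one. Extend the prefix by each member of a $y$-net of $\mathcal A_t$ under $\mu_t$. This builds a set $\mathcal N_x\subseteq\mathcal A$ with $\log|\mathcal N_x|\le CvT\log(eT/x)$. The class $\mathcal A$ is covered by the cells
$$\mathcal A(\alpha')=\{\alpha\in\mathcal A:\mu_t(\alpha_t\ne\alpha'_t)\le y\text{ for all }t\},\qquad\alpha'\in\mathcal N_x.$$
For $\alpha\in\mathcal A(\alpha')$, let
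$$\Delta_\alpha=\tfrac12(|G_\alpha|+|G_{\alpha'}|)\mathbb 1\{\alpha(O)\ne\alpha'(O)\}\in[0,1].$$
Then $|G_\alpha-G_{\alpha'}|\le2\Delta_\alpha$. Considering the first disagreement gives
$$\Delta_\alpha\le\frac12\sum_{t=1}^T\mathbb 1\{\alpha_t\ne\alpha'_t\}\big(|G_{(\alpha'_{1:t-1},\alpha_{t:T})}|+|G_{\alpha'}|\big).\tag{B.2}$$
Conditioning the $t$-th term on $\mathcal F_t$ shows that $\mathbb E\Delta_\alpha\le Tpy=px$.

*Step 3: points in a small set.* Fix a cell and a stage $t$. Let $E_t$ be the event that $j$ given points all lie in a single set $\{\alpha_t\ne\alpha_t'\}$ with $\alpha$ in the cell. We claim that
$$\mu_t^{\otimes j}(E_t)\le2y^{-v}(3e^2y)^j.\tag{B.3}$$
This is trivial for $j=0$. For $j\ge1$ we use double sampling, as in Blumer et al. (1989).

Complete $\mu_t$ to a probability measure by adding an atom outside all the sets. Extend the sample to $N=\lceil j/y\rceil$ independent points. On $E_t$, choose a set containing the first $j$ points. The expected number of other points in it is at most $(N-j)y\le j$. With conditional probability at least $1/2$, its trace therefore has size at most $3j$.

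By (B.1), there are at most $y^{-v}e^{2j}$ traces. After a random permutation of the points, a given trace of size at most $3j$ contains the first $j$ with probability at most $(3j/N)^j\le(3y)^j$. A union bound proves (B.3).

*Step 4: oscillation within a cell.* We claim that, for all $q\ge0$,
$$\mathbb E\sup_{\alpha\in\mathcal A(\alpha')}\prod_{i=1}^q\Delta_\alpha(O_i)\le\Gamma(3e^3px)^q,\qquad\Gamma=(2T^2/x)^{vT}.\tag{B.4}$$
Expand the product using (B.2). There are $(2T)^q$ terms, each with coefficient $2^{-q}$. A term assigns to each $i$ a stage $t_i$ and one of the two summands. Fix a term, put $I_t=\{i:t_i=t\}$, and let $E_t$ refer to the points in $I_t$.

By (B.1) with $y=1/T$, the class $\mathcal A_t$ has at most $T^ve^{q/T}$ traces on $O_1,\dots,O_q$. List them in order of first appearance in a fixed enumeration of $\mathcal A_t$, padding the list by repetition. Each entry is $\mathcal F_t^{\otimes q}$-measurable. Choose one entry for each stage. The supremum of our term is at most the sum, over these at most $T^{vT}e^q$ choices, of
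$$\prod_t\mathbb 1_{E_t}\prod_i|g(O_i,a_i)|.\tag{B.5}$$
Here $a_{i,t}=\alpha_t'(O_i)$ if $t<t_i$ or if $i$ uses the second summand. Otherwise $a_{i,t}$ is read from the chosen trace at stage $t$.

For $r=1,\dots,T+1$, let
$$\mathcal G_r=\bigotimes_i\mathcal F_{r\vee t_i},\qquad S_r=\prod_iM_{r\vee t_i}\big(a_{i,1:(r\vee t_i)-1}\big)(O_i).$$
Then $S_r$ is $\mathcal G_r$-measurable. From $r$ to $r+1$, only the factors with $t_i\le r$ change, and their arguments $a_{i,1:r}$ are $\mathcal G_r$-measurable. The $O_i$ are conditionally independent given $\mathcal G_r$. So $(S_r)$ is a supermartingale ending at $\prod_i|g(O_i,a_i)|$.

Every $E_t$ is $\mathcal G_1$-measurable. By independence of the groups $I_t$ and (B.3), the mean of (B.5) is therefore at most
$$\prod_t\mathbb E\Big[\mathbb 1_{E_t}\prod_{i\in I_t}M_t^{\alpha'}(O_i)\Big]=p^q\prod_t\mu_t^{\otimes|I_t|}(E_t)\le(2y^{-v})^T(3e^2py)^q.$$
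Multiplying by $T^q\cdot T^{vT}e^q$ proves (B.4).

Expanding $\prod_{i\le n}(1+\Delta_\alpha(O_i))$ over subsets and applying (B.4) gives
$$\mathbb E\sup_{\alpha\in\mathcal A(\alpha')}\prod_{i=1}^n(1+\Delta_\alpha(O_i))\le\Gamma\exp(3e^3npx).$$
We have $1+\Delta\ge2^\Delta$ on $[0,1]$. By Markov's inequality and a union bound over cells, with probability at least $1-\delta/2$,
$$\mathbb P_n\Delta_\alpha\le C\Big(px+\frac{vT\log(eT/x)+\log(2/\delta)}n\Big)\tag{B.6}$$
for all cells and all their members.

*Step 5: chaining.* Put $x_j=2^{1-2^j}$, and let $j^*$ be the first $j\ge0$ with $x_j\le D/(np)$. If $j^*\ge1$, then $np>D$ and $2^{j^*}\le2+2\log_2(np/D)$. In all cases,
$$2^{j^*}D/n\le C\big(\sqrt{pD/n}+D/n\big).\tag{B.7}$$
Let $\alpha^j\in\mathcal N_{x_j}$ be the center of a cell containing $\alpha$. Set $G_{\alpha^{-1}}=0$ and $x_{-1}=1$.

The increment $G_{\alpha^j}-G_{\alpha^{j-1}}$ is bounded by $2$ and ranges over at most $\exp(C2^jD)$ functions. By Step 2, its second moment is at most $8px_{j-1}$. Apply Bernstein's inequality with total failure probability $2^{-j-2}\delta$ at level $j$. The deviations of the increments then sum to at most
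$$C\sum_{j\le j^*}\Big(\sqrt{px_{j-1}2^jD/n}+2^jD/n\Big)\le C\big(\sqrt{pD/n}+2^{j^*}D/n\big).$$
By Step 2 and (B.6) with $x=x_{j^*}$, the remainder $G_\alpha-G_{\alpha^{j^*}}$ deviates by at most $C2^{j^*}D/n$. Now apply (B.7). ∎

### B.2 Proof of Theorem 5.1

Fix $k$, and write $\ell_\pi=(-\pi\mathscr C_k)_+$ for $\pi\in\Pi_k$. Choose a nonrandom $\pi^\circ\in\Pi_k$ with $\mathcal R_k(\pi^\circ)\le\varepsilon_k^{\rm app}+1/n$.

We have $\ell_\pi-\ell_{\pi^\circ}=(\pi^\circ-\pi)\mathscr C_k/2$, and the same identity holds with estimated contrasts. Therefore
$$\mathbb P_n\ell_{\hat\pi_k}\le\mathbb P_n\ell_{\pi^\circ}+\varepsilon_k^{\rm opt}+\frac1n\sum_i\big|\widehat{\mathscr C}_k^{(j_i)}-\mathscr C_k\big|(H_{k,i}).\tag{B.8}$$
We use the following $m+3$ bounds, each with failure probability $\delta'=\delta/\{4(m+3)k^2\}$.

- Apply Bernstein's inequality within each fold, conditionally on the others. On the event of Assumption 1, the last term of (B.8) is at most $2\varepsilon_k+Cu_k$.
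- Lemma B.1 with $T=p=1$ gives $\sup_\pi|\mathbb P_n\ell_\pi-\mathbb E\ell_\pi|\le C(\sqrt{u_k}+u_k)$.
- Bernstein's inequality gives $\mathbb P_n\ell_{\pi^\circ}\le2\varepsilon_k^{\rm app}+Cu_k$.
- For all $\pi\in\Pi_k$, we have $\mathbb E\ell_\pi\le2\mathbb P_n\ell_\pi+Cu_k\log(en)$.

The last bound follows from the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with at most $N$ traces on any $2n$ points, it gives, with probability at least $1-\delta'$,
$$\mathbb P(S)\le2\mathbb P_n(S)+4\log(4N/\delta')/n\qquad\text{for all }S\text{ in the class}.$$
Apply this to the sets $\{\ell_\pi>y\}$, for which $N\le(2n+1)^{v_k+1}$, and integrate over $y\in[0,2]$.

Combining (B.8) with the first two bounds gives the first branch of the minimum in $r_k$. That branch is trivial if $u_k>1$, since $\mathcal R_k\le2$. Combining (B.8) with the first, third and fourth bounds gives the second branch.

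The total failure probability over all $k$, including Assumption 1, is at most $\delta$. Proposition 3.1 completes the proof. ∎

### B.3 Proof of Theorem 5.2

Put $\bar Y_k=W_{k-1}\bar\rho_k$. By (3.2) and Assumption 3, all rules $(\pi,\zeta,\xi)$, inside or outside the classes, satisfy
$$|Y_k|\le\bar Y_k\le2\eta^{-k},\qquad\mathbb E\bar Y_k\le2\gamma^{k-1}\le4\gamma^k.$$
Both variables depend on $3k$ binary decisions, three for each $\sigma(H_t)$ with $t\le k$.

For $k\le T$, apply Lemma B.1 to $\eta^kY_k/2$ and to $\eta^k\bar Y_k/2$, with $p=2(\gamma\eta)^k$ and failure probability $\delta/(4k^2)$. The lemma's $D$ is at most $Cd_k$, and $d_k\le n(\gamma\eta)^k$. So, with probability at least $1-\delta$, for all $k\le T$ and uniformly over $\Pi\times\mathcal S\times\mathcal S$,
$$|\mathbb P_nY_k-\mathbb EY_k|\le Cf_k,\qquad\mathbb P_n\bar Y_k\le4\gamma^k+Cf_k\le C\gamma^k.$$
Replacing $e$ by $\hat e$ multiplies each $\omega$ by a factor in $[1-\varepsilon_e,1+\varepsilon_e]$. Since $k\varepsilon_e\le1$,
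$$|\hat Y_k-Y_k|\le\{(1+\varepsilon_e)^k-1\}\bar Y_k\le2k\varepsilon_e\bar Y_k.$$
It follows that
$$\sup|\hat J-J|\le C\sum_{k\le T}f_k+4\sum_{T<k\le K}\gamma^k+C\varepsilon_e\sum_{k\le T}k\gamma^k.$$
Suprema and infima are $1$-Lipschitz in the uniform norm. Hence $\sup_\Pi V_{\mathcal S}-V_{\mathcal S}(\tilde\pi)\le\varepsilon^{\rm opt}+2\sup|\hat J-J|$. By the definition of $\mathcal E_{\rm app}$,
$$\mathrm{Reg}(\tilde\pi)\le\varepsilon^{\rm opt}+\mathcal E_{\rm app}+2\sup|\hat J-J|.\tag{B.9}$$
The definition of $T$ now gives the result. ∎

### B.4 Proof of Corollary 5.1

*Part 1.* For $k\le n$ we have $r_k\lesssim\varepsilon$. The stages $k>n$ contribute at most $2\gamma^n/(1-\gamma)\lesssim\varepsilon$.

Let $j\ge0$ solve $(\gamma\eta)^j=\varepsilon$, so that $\gamma^j=\eta^{-j}\varepsilon=\varepsilon^\kappa$. The terms $\min\{\gamma^{k-1},\eta^{1-k}\varepsilon\}$ increase geometrically while $k-1\le j$ and decrease geometrically afterward. Their sum and their maximum over $k\le K$ are therefore both of order $\min\{\eta^{1-K}\varepsilon,\varepsilon^\kappa\}$. For $K\ge2$, replacing $K$ by $K-1$ changes this by a constant factor. Theorems 5.1 and 5.3 give the claims.

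*Part 2.* Since $f_{k+1}/f_k\ge\sqrt{\gamma/\eta}>1$ and $\gamma<1$, the sum of $\min\{\gamma^k,f_k\}$ has the order of its largest term. This matches Theorem 5.3.

Let $k^*$ be the last integer with $d_k\le n(\gamma\eta)^k$. Then $(\gamma\eta)^{k^*}\asymp d_{k^*}/n$. Hence $k^*\asymp L$ and
$$f_{k^*}\asymp\gamma^{k^*}\asymp(d_{k^*}/n)^\kappa\asymp(vL\log L/n)^\kappa.$$
The largest term has order $\min\{f_K,f_{k^*}\}$. ∎

### B.5 Proof of Proposition 5.1

*Part 1.* Jensen's inequality gives $\mathbb E\bar W_{k-1}^s\le\chi^{k-1}$. Apply Hölder's inequality to (A.1), and use $\ell_k\le2$ and $\mathbb E\ell_k\le r_k$.

*Part 2.* All rules satisfy $\mathbb E|Y_k|^s\le\tau_k^s$. Truncation therefore changes $\mathbb EY_k$ by at most
$$\tau_k^s\Lambda_k^{1-s}=\tau_k(d_k/n)^{1-1/s}=:t_k.$$
If $d_k>n$, the truncated variable is bounded by $\Lambda_k\le t_k$, and so it deviates by at most $2t_k$.

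Otherwise, split it according to whether $|Y_k|\le\tau_k$ or $2^{l-1}\tau_k<|Y_k|\le2^l\tau_k$ for some $l\ge1$. Since $|Y_k|\le2\eta^{-k}$, there are $O(k)$ pieces. A piece with upper endpoint $y\le2\Lambda_k$ has absolute mean at most $2\tau_k^sy^{1-s}$. Lemma B.1, with failure probability a small multiple of $\delta/k^3$, bounds its deviation by
$$C\big(\sqrt{\tau_k^sy^{2-s}d_k/n}+yd_k/n\big)\le Ct_k.$$
Thus $\sup|\hat J-J|\le C\sum_kkt_k$. The $\tau_k$ decrease geometrically, and $d_k\le k\log(ek)\{v+\log(1/\delta)\}$. Now apply (B.9). ∎

## Appendix C Proofs Concerning the Lower Bounds

Fix a stage $k$ attaining the maximum in the part of Theorem 5.3 under consideration.

Both constructions start from the following design. At each stage $t$, draw $Z_t$ and a confounder $U_t\in\{\pm1\}$ independently of each other and of the past, with
$$\mathbb P(Z_t=-1)=\eta,\qquad\mathbb P(U_t=+1)=\gamma,\qquad A_t=U_tZ_t.$$
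The next covariate $X_{t+1}$ reveals $U_t$. Potential rewards $R_t(a)$ depend only on $(H_t,a,U_t)$ and fresh noise, so the exclusion restriction holds. Assumption 2 holds by construction. Assumption 3 holds because $H_{t+1}$ determines $Z_t=A_tU_t$. Put $\beta=\mathbb P(A_t=+1)\in[1/2,\gamma]$.

A history $H_t$ is *on the path* if $A_j=-1$ and $U_j=+1$ for all $j<t$. This has probability $(\gamma\eta)^{t-1}$. Rewards are zero off the path, and wherever they are not specified below. For a constant $y\ge0$,
$$\mathsf L_t^{-1}\big[y\,\mathbb 1\{U_t=+1\}\big]=\max(\gamma\eta,\gamma)\,y=\gamma y,\tag{C.1}$$
and the maximum is attained at $\zeta=-1$.

We also use the fact that a variable $F\in[0,1]$ with $\mathbb EF\ge1/4$ satisfies $\mathbb P(F\ge1/8)\ge1/8$.

### C.1 Proof of Part 1 of Theorem 5.3

We fix the oracle output in advance, as in Balakrishnan et al. (2023). We hide the signal in random signs inside a nonsmooth functional, in the spirit of Lepski et al. (1999).

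*Estimation.* Let $b_k=1$, and let all other reward ranges be zero. At stage $k$ only, let $U_k$ be a fair sign. Let $X_k$ contain a fresh pair $(I,S)$, uniform on $\{1,\dots,N\}\times\{\pm1\}$, where $N=(n+1)^2$.

The family is indexed by signs $\nu,\sigma_1,\dots,\sigma_N$. Put
$$\theta=\min\{1/2,\ \varepsilon_k(\gamma\eta)^{1-k}\},\qquad\phi(-1)=1,\qquad\phi(+1)=-\eta/(1-\eta).$$
On the path, $R_k(a)$ is Bernoulli with mean
$$\tfrac12+\theta\,\sigma_IS\,\mathbb 1\{a=\nu\}\,\phi(aU_k).$$
When $A_k=a$ we have $aU_k=Z_k$, and $\mathbb E\phi(Z_k)=0$. Hence, on the path,
$$Q_k^\star(h,a)=\tfrac14+\tfrac\theta2\,\mathbb 1\{a=\nu,\ \sigma_IS=+1\}.$$
The average of $V_k^\star$ over $(I,S)$ is $(1+\theta)/4$ under every law in the family. So the contrasts at stages $t\ne k$ are the same under every law, and we let the oracle return them exactly. At stage $k$ it returns zero, with error $(\gamma\eta)^{k-1}\theta/4\le\varepsilon_k$.

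The constant rule $-1$ is optimal at stages $t\ne k$, and the constant rule $\nu$ is optimal at stage $k$. Taking each $\Pi_t$ to be the two constant rules gives $\varepsilon_t^{\rm app}=0$.

For a DTR $\pi$, let $F$ be the fraction of $i\le N$ for which $\pi_k\ne\nu$ at the on-path history with $(I,S)=(i,\sigma_i)$. Choosing $+1$ before stage $k$ has value zero. By (C.1),
$$\mathrm{Reg}(\pi)\ge\gamma^{k-1}\theta F/4.$$

Give all the signs independent uniform priors. Let $I_1,\dots,I_n$ be the sampled indices, and let $I_0$ be a further uniform index. These $n+1$ indices are distinct with probability at least $1/2$.

Conditionally on distinct indices, each sampled sign enters the likelihood of one trajectory, and it enters linearly. Averaging over these signs removes the perturbation. Thus $\nu$ is conditionally independent of the data and of $(I_0,\sigma_{I_0})$. Every estimator therefore has $\mathbb EF\ge1/4$.

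It follows that, under some law in the family, the regret is at least $\gamma^{k-1}\theta/32$ with probability at least $1/8$. This is the claimed bound.

*Improvement.* Let $k\le K-1$ and $\pi^{\mathrm b}\equiv+1$. Record the variable that served as $R_k$ above as a covariate $Y$ in $X_{k+1}$ instead. Let $b_{k+1}=1$, and let all other ranges be zero. At every history, set $R_{k+1}(-1)=Y$ and $R_{k+1}(+1)=0$.

Deviating from the baseline at stage $k+1$ has relative value $\gamma Y-(1-\gamma)$. Hence $V_{k+1}^\star=(2\gamma-1)Y$, attained by the rule that deviates exactly when $Y=1$. Let $\Pi_{k+1}$ consist of this rule. The contrast at this stage is the same under every law.

At stages $t\le k$, both actions satisfy $Q_t^\pi(h,a)=\mathsf L_t^a[V_{t+1}^\pi]$. The contrasts there are $2\gamma-1$ times those of the estimation instance, and we scale the oracle accordingly. By monotonicity, the regret of any DTR is at least $2\gamma-1$ times its regret in that instance. ∎

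### C.2 Proof of Part 2 of Theorem 5.3

Put $d=v-1\ge4$. Csikós et al. (2019, Theorem 1) show that intersections of $k$ half-spaces in $\mathbb R^d$ have VC dimension $\Omega(dk\log k)$. Single half-spaces shatter $d+1$ points. So, for an absolute $c_0>0$, there is a set of $N\ge c_0vk\log(ek)$ points shattered by intersections of $k$ half-spaces. Let $X_1$ be uniform on this set.

Let $\Pi_t=\mathcal S_t$ consist of the rules that equal $-1$ exactly when the history is on the path and $X_1$ lies in a given half-space. These classes have VC dimension at most $v$, and they contain the constant rule $+1$.

Put $b_t=(1-\gamma)\gamma^{k-t}$ for $t\le k$, and $b_t=0$ afterward, so that $B_1\le1$. The family is indexed by a sign $\sigma_x$ for each support point $x$. On the path, let
$$R_k(-1)=b_k\,\mathbb 1\{U_k=+1\}\cdot\mathrm{Bernoulli}(\mu+\theta\sigma_{X_1}),$$
where $\mu\in(0,1)$ is given below and $\theta\le\min(\mu,1-\mu)/2$.

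All earlier rewards will be deterministic given the path. Each $x$ then determines a single on-path history at each stage $t\le k$. Let $I_\pi(x)=1$ if $\pi$ chooses $-1$ at all these histories, and let $I_\pi(x)=0$ otherwise.

*Estimation.* Take $\mu=1/2$. On the path, set $R_t(+1)=\gamma b_t/(2\beta)\le b_t$ for $t\le k$.

Choosing $+1$ at stage $t$ then has value $\gamma b_t/2$, with $\zeta=+1$ active. Choosing $-1$ at stage $k$ has value $\gamma b_k(1/2+\theta\sigma_x)$. By (C.1), every DTR satisfies
$$V_1^\pi(x)=\gamma^kb_k\{\tfrac12+\theta\sigma_xI_\pi(x)\}.$$

*Improvement.* Take $\pi^{\mathrm b}\equiv+1$ and $\mu=(1-\gamma)/\gamma$. On the path, set $R_t(+1)=0$ for $t\le k$, and $R_t(-1)=\mu b_t\mathbb 1\{U_t=+1\}$ for $t<k$.

Off the path, all relative values are nonpositive, and the baseline attains zero. By monotonicity, we may assume that $\pi$ follows the baseline there. Choosing $+1$ on the path then has relative value zero.

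We have $\mathsf U_t^{+1}[R_t;b_t]=(1-\gamma)b_t$, with $\xi=+1$ active. Choosing $-1$ at stage $k$ therefore gives $\gamma b_k\theta\sigma_x$. For $t<k$, backward induction shows that the next on-path value $V$ is $0$ or $b_t\theta\sigma_x$. Thus $\mu b_t+V\ge0$, and by (C.1) choosing $-1$ gives
$$\gamma(\mu b_t+V)-(1-\gamma)b_t=\gamma V.$$
Hence $V_1^\pi(x)=\gamma^kb_k\theta\sigma_xI_\pi(x)$.

*Conclusion for both problems.* By shattering, $\Pi$ contains a DTR with $I_\pi(x)=\mathbb 1\{\sigma_x=+1\}$ for all $x$. It attains $V(\pi^\star)$. Its active selectors $\zeta=\pi$ and $\xi\equiv+1$ lie in $\mathcal S$, so Proposition 4.1 gives $\mathcal E_{\rm app}=0$.

For any DTR, let $F$ be the fraction of points with $I_\pi(x)\ne\mathbb 1\{\sigma_x=+1\}$. Then
$$\mathrm{Reg}(\pi)\ge(1-\gamma)\gamma^k\theta F.$$

A trajectory depends on $\sigma_x$ only through one Bernoulli variable, which is observed with probability $(\gamma\eta)^k/N$. Two sample laws that differ in one sign therefore have Kullback–Leibler divergence at most $C(\gamma)n(\gamma\eta)^k\theta^2/N$. Choose
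$$\theta=c_1\min\Big\{1,\ \sqrt{N/\{n(\gamma\eta)^k\}}\Big\},$$
with $c_1=c_1(\gamma)$ small enough that $\theta\le\min(\mu,1-\mu)/2$ and this divergence is at most $1/2$.

By Pinsker's inequality, the total variation distance between these laws is at most $1/2$. Under independent uniform signs, any estimator then errs at each $x$ with probability at least $1/4$, so $\mathbb EF\ge1/4$. Under some law in the family, its regret is at least $(1-\gamma)\gamma^k\theta/8$ with probability at least $1/8$. Substituting $\theta$ and $N\ge c_0vk\log(ek)$ completes the proof. ∎
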